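\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Mz}{\mathcal{M}_0}
\newcommand{\Bo}{\mathcal{B}}
\newcommand{\Tr}{\mathfrak{B}}
\newcommand{\Ent}{\mathcal{O}}
\newcommand{\Car}{\mathcal{C}}
\newcommand{\Germ}{\mathcal{G}}
\newcommand{\Kf}{\mathcal{K}}
\newcommand{\Qp}{\mathcal{Q}}
\newcommand{\Test}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

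\begin{document}
\title[Networks of p.d.e.\ with arbitrary lengths]{Networks of one-dimensional second order p.d.e.\ with arbitrary lengths -- a fundamental principle in the space of Boehmians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider networks of boundary coupled hyperbolic or parabolic p.d.e.\ of second order with constant coefficients. The branches may have arbitrary real lengths and different characteristic polynomials. We show that the associated convolutional systems, as well as delay-differential systems with arbitrary constant point delays, are solvable in Boehmians whenever the right-hand side satisfies the compatibility conditions over the ring $\Mz$ of Mikusi\'nski operators with compact support. As a consequence, such a system is spectrally controllable if and only if its Boehmian trajectories admit an image representation. Both statements fail for smooth functions, distributions and hyperfunctions. Freeness, in contrast, depends on arithmetic. For two strings with a common input, fixed far ends and irrational length ratio, the system module is free over $\Mz$ if and only if $\sum_k(\log q_{k+1}/q_k)^2<\infty$, where the $q_k$ are the continued fraction denominators of the ratio.
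\end{abstract}
\maketitle

\section{Introduction}
Trajectory planning for a linear system $Pw=0$ is simplest when the solutions are exactly the expressions $w=My$ with $y$ arbitrary. In finite dimensions such an image representation exists if and only if the system is spectrally controllable, that is, the rank of $P(s)$ does not depend on $s\in\CC$. This remains true for systems with commensurate delays \cite{GL,RW}.

Woittennek and Mounier \cite{WM} developed the corresponding theory for networks of one-dimensional second order p.d.e. They impose two hypotheses: all branches have the same characteristic polynomial, and their lengths are commensurate. The network is then described by a module over a B\'ezout subring of the ring $\Mz$ of Mikusi\'nski operators with compact support, and spectral controllability implies that this module is free.

Without commensurability one meets small divisors. They are familiar from the control of string networks \cite{DZ} and from ideals of exponential polynomials \cite{BY}. The results closest to ours concern smooth trajectories of systems with incommensurate delays \cite{VZ,GVZ}. There, spectral controllability only guarantees a parametrization of a dense set of trajectories, and Liouville ratios obstruct the B\'ezout identity. Similarly, for difference equations with arbitrary delays, pointwise rank conditions characterize approximate rather than exact controllability \cite{CFMS}.

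The trajectories in \cite{WM}, however, take values in an unusual space, the space $\Bo$ of Boehmians, which was chosen in order to treat hyperbolic and parabolic equations together. We ask whether small divisors obstruct the parametrization of \emph{these} trajectories. They do not. We prove that $\Bo$ obeys the fundamental principle for a ring containing the operators of all such networks, with both hypotheses of \cite{WM} removed: the equation $Pw=v$ is solvable as soon as $v$ satisfies the compatibility conditions over $\Mz$ (Theorem~\ref{thm:fp}). It follows that spectral controllability is equivalent to the existence of an image representation, for every choice of lengths (Theorem~\ref{thm:contr}). If the equations are independent and their number is one less than that of the variables, the parametrization is bijective. We know of no earlier result of this kind, even for two arbitrary delays, in a space of generalized functions that contains all continuous functions on $\RR$.

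These results do not come from freeness of the system module. For two coupled strings we determine exactly when the module is free over $\Mz$ (Theorem~\ref{thm:ex}). The answer is a square summable variant of Brjuno's condition, which also decides whether smooth trajectories can be concatenated within $\Bo$. Arbitrary Boehmians cannot be concatenated at all, which calls for a correction to one statement of \cite{WM} (Remark~\ref{rem:soft}).

Our substitute for the B\'ezout property is that finitely many operators without a common zero generate an ideal which contains a delta sequence. Approximate B\'ezout identities, in the sense of convergence of distributions, are due to Yamamoto \cite{Yam}. What matters here is that the supports shrink to a point, because a Boehmian is a quotient by just such a sequence. We obtain this by counting monomials modulo an ideal of codimension two. The other ingredients adapt classical ideas: Ehrenpreis' slowly decreasing functions \cite{Ehr}, Schwartz's uniqueness argument for mean periodic functions \cite{Sch}, Malgrange's approximation procedure \cite{Mal}, and infinite convolutions of delta sequences \cite{Boe,Mik}.

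Section~\ref{sec:models} introduces the models and their operator ring. Division in this ring is the subject of Section~\ref{sec:ring}, and the controllability results follow in Section~\ref{sec:contr}. Section~\ref{sec:ex} treats the two strings. The classical results we use are stated in the Appendix as (A1)--(A6).

\section{Networks as convolutional systems}\label{sec:models}
\subsection{The class of models}
On each of finitely many branches $[0,\ell_i]$ consider
\[
 \partial_x\mathbf w_i=A_i\mathbf w_i+B_i\mathbf u,\qquad
 \det(\lambda I-A_i)=\lambda^2-\sigma_i,\qquad
 \sigma_i=a_is^2+b_is+c_i\neq0,
\]
with $a_i\geqslant0$, and couple the branches by
\[
 \sum_i\big(L_i\mathbf w_i(0)+R_i\mathbf w_i(\ell_i)\big)+E\mathbf u=0.
\]
Here $s$ is the time derivative and all matrices have entries in $\RR[s]$. No relation is assumed among the $\ell_i>0$ or among the $\sigma_i$. Put
\[
 \Phi_i(x)=\cosh(x\sqrt{\sigma_i})\,I+\frac{\sinh(x\sqrt{\sigma_i})}{\sqrt{\sigma_i}}A_i,\qquad
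 \Psi_i(x)=(\Phi_i(x)-I)A_i^{-1}B_i .
\]
Both matrices are entire in $s$. Following \cite{WM}, we insert $\mathbf w_i(x)=\Phi_i(x)\mathbf w_i(0)+\Psi_i(x)\mathbf u$ into the boundary conditions. This gives the \emph{convolutional system} $Pw=0$ of the network, where $w$ collects the $\mathbf w_i(0)$ and $\mathbf u$.

\subsection{Boehmians}
Functions are complex valued, and juxtaposition of functions of time denotes convolution. We write $\Test=C_c^\infty(\RR)$ and $\hat f(s)=\int f(t)\ee^{-st}dt$. A \emph{delta sequence} is a bounded sequence $(\varphi_j)$ in $L^1(\RR)$ with $\int\varphi_j=1$ and supports shrinking to $\{0\}$. A \emph{Boehmian} is a formal quotient $f_j/\varphi_j$, where the $f_j$ are locally integrable and $\varphi_if_j=\varphi_jf_i$. Two quotients $f_j/\varphi_j$ and $g_j/\psi_j$ are identified if $\psi_if_j=\varphi_jg_i$ for all $i,j$.

The quotients with compactly supported $f_j$ form the ring $\Mz$, which contains all measures with compact support. The space $\Bo$ of all Boehmians is an $\Mz$-module containing $L^1_{\rm loc}(\RR)$. For $v=f_j/\varphi_j$ one has $\varphi_jv=f_j$, and a Boehmian annihilated by a delta sequence is zero. By (A1), the Laplace transform identifies $\Mz$ with the Cartwright class $\Car$, a subring of the ring $\Ent$ of entire functions. Set
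\[
 \Delta_\eps=\Big\{\varphi\in\Test:\ \supp\varphi\subseteq[-\eps,\eps],\ \textstyle\int\varphi=1,\ \|\varphi\|_{L^1}\leqslant\ee^{\eps}\Big\}.
\]

\begin{lemma}\label{lem:delta}
{\rm(a)} If $\varphi_j\in\Delta_{\eps_j}$ and $\sum\eps_j\leqslant\eps$, the finite or infinite product $\varphi_1\varphi_2\cdots$ exists in $\Test$ and belongs to $\Delta_\eps$.

{\rm(b)} Given $\eps>0$ and finitely many elements of $\Bo$ and of $\Mz$, multiplication by a suitable $\delta\in\Delta_\eps$ takes the former to smooth functions and the latter to $\Test$.
\end{lemma}
\begin{proof}
Part (a) is clear for finite products. Convergence follows by applying $\|\varphi_jf-f\|_\infty\leqslant\eps_j\ee^{\eps_j}\|f'\|_\infty$ to the derivatives of the partial products. By (a), it suffices to prove (b) for one quotient $f_j/\varphi_j$. Take a nonnegative $\chi\in\Delta_{\eps/2}$. Since $\chi\varphi_j\to\chi$ in $L^1$, we may use $\delta=\chi\varphi_j$ with $j$ large.
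\end{proof}

\subsection{The operator ring and the system module}
Let $\Germ$ be the integral domain of germs of functions holomorphic on some set $\{s\in\CC:|s|>\varrho\}$. Let $\Kf\subset\Germ$ consist of the germs $c$ of order less than one, that is, $\log|c(s)|\leqslant|s|^\beta$ for large $s$ and some $\beta<1$. Let $\Qp\subset\Germ$ be the ring of finite sums
\begin{equation}\label{eq:sum}
 f=\sum_kc_k(s)\,\ee^{\tau_ks},\qquad c_k\in\Kf,\quad\tau_k\in\RR .
\end{equation}
We call the $\tau_k$ the \emph{exponents} of $f$.

\begin{definition}
The ring $\Rg$ consists of the entire functions whose germ lies in $\Qp$ and which satisfy a nontrivial homogeneous linear differential equation with polynomial coefficients.
\end{definition}

The second condition says that the derivatives span a finite dimensional space over $\CC(s)$, so $\Rg$ is indeed a ring. It is contained in $\Car$, and we regard it as a subring of $\Mz$. If $f\in\Rg$ and $f(s_0)=0$, then $f/(s-s_0)\in\Rg$. The zeros of a nonzero $f\in\Rg$ have bounded multiplicity, since at a regular point of the differential equation the multiplicity is less than the order of the equation.

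The entries of $\Phi_i(x)$ and $\Psi_i(x)$ belong to $\Rg$. Indeed, the $\CC(s)$-span of $\cosh(x\sqrt{\sigma_i})$ and $\sinh(x\sqrt{\sigma_i})/\sqrt{\sigma_i}$ is stable under $d/ds$. For $a_i=0$ these functions have order at most $1/2$. For $a_i>0$ they have the form \eqref{eq:sum}, because a branch of $\sqrt{\sigma_i}-\sqrt{a_i}\,s$ is holomorphic at infinity. Thus \emph{the matrix $P$ of every network has entries in $\Rg$}. The ring $\Rg$ also contains $s$ and all delays $\ee^{-\tau s}$.

From now on $P$ is any matrix in $\Rg^{l\times n}$, and $r$ is its rank over the fraction field. Its system module and its set of trajectories are
\[
 \Sigma=\Mz^{1\times n}/\Mz^{1\times l}P,\qquad
 \Tr=\{w\in\Bo^n:Pw=0\}\cong\operatorname{Hom}_{\Mz}(\Sigma,\Bo).
\]
Let $\Pi$ be the span of the functions $t^j\ee^{s_0t}$. The rule $F\cdot t^j\ee^{s_0t}=\partial_s^j(F(s)\ee^{st})|_{s=s_0}$ makes $\Pi$ an $\Ent$-module and extends the action of $\Mz$. Put $\Pi_P=\Tr\cap\Pi^n$.

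\begin{lemma}\label{lem:ann}
{\rm(a)} A row $F\in\Ent^{1\times n}$ lies in $\Ent^{1\times l}P$ if and only if $(Fw)(0)=0$ for all $w\in\Pi_P$.

{\rm(b)} There is an integer $N\geqslant1$ such that, for all $\rho\in\Ent$ and $F\in\Ent^{1\times n}$, the relation $\rho^{N+1}F\in\Ent^{1\times l}P$ implies $\rho^NF\in\Ent^{1\times l}P$.
\end{lemma}
\begin{proof}
By (A6) we may replace $P$ by a diagonal matrix over $\Ent$ with nonzero entries $d_1,\dots,d_r$. Both conditions in (a) then say that $d_j\mid F_j$ for $j\leqslant r$ and $F_j=0$ for $j>r$. The $d_j$ divide a nonzero $r\times r$ minor of the original matrix, so the multiplicities of their zeros are bounded by some $N$. Now (b) follows by comparing orders of vanishing, separately at the points where $\rho$ vanishes and where it does not.
\end{proof}

\section{The ring $\Rg$ admits division up to delta sequences}\label{sec:ring}
\subsection{Division near infinity}
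\begin{lemma}\label{lem:fac}
Every nonzero $h\in\Germ$ is a product $uH$ with $H$ entire and $u$ meromorphic at infinity.
\end{lemma}
\begin{proof}
On a thin annulus about the origin on which $h$ has no zeros, Laurent expansion gives $h=s^\nu\exp(g_++g_-)$. Here $g_+$ extends holomorphically inwards, and $g_-$ extends outwards with $g_-(\infty)=0$. Take $u=s^\nu\exp g_-$. Then $h/u$ is continued inwards by $\exp g_+$.
\end{proof}

For $0<\gamma<1$ put $\kappa(s)=|\re s|+|s|^\gamma$. Estimates for germs refer to $s\to\infty$.

\begin{lemma}\label{lem:slow}
Let $f$ be a nonempty sum \eqref{eq:sum} with distinct exponents and nonzero coefficients of order less than $\gamma$. Then $f\neq0$. For every $K$ there is $K'$ such that each $G\in\Germ$ with $Gf=O(\ee^{K\kappa})$ satisfies $G=O(\ee^{K'\kappa})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fac} and (A5), $\big|\log|c_k(s)|\big|\leqslant|s|^\gamma$ for all $k$ and all large $s$ outside a family of discs whose radii have finite sum. Let $g$ be the least distance between two exponents, or $g=1$ if there is only one. For large $s_0$ put $\varrho=4|s_0|^\gamma/g$. Move $s_0$ horizontally away from the imaginary axis, by a distance between $3\varrho/4$ and $\varrho$, to a point $s_1$ outside the discs. At $s_1$ the term with the largest value of $\tau_k\re s_1$ exceeds each other term in modulus by a factor of at least $\exp(3|s_0|^\gamma-2|s_1|^\gamma)$, which tends to infinity. Hence, for a constant $K_1$,
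\[
 \log|f(s_1)|\geqslant-K_1\kappa(s_0),\qquad
 \log|f(s)|\leqslant K_1\kappa(s_0)\quad\text{for }|s-s_1|\leqslant2\varrho .
\]
On this disc $K_1\kappa(s_0)-\log|f|$ is nonnegative and superharmonic, with mean at most $2K_1\kappa(s_0)$. Its mean over the smaller disc $|s-s_0|\leqslant\varrho$ is therefore at most $8K_1\kappa(s_0)$. On the smaller disc $\kappa$ is bounded by a fixed multiple of $\kappa(s_0)$. The sub-mean value inequality for $\log|G|=\log|Gf|-\log|f|$ on that disc gives the claim.
\end{proof}

In particular, the functions $\ee^{\tau s}$ are linearly independent over $\Kf$. For incommensurate exponents $P$ need not have a Smith form over $\Qp$. The next lemma replaces it.

\begin{lemma}\label{lem:short}
For every $\eps>0$ there are finitely many $b_\nu\in\Qp$ and square matrices $U_\nu,V_\nu$ over $\Qp$ with nonzero determinants such that each $U_\nu PV_\nu$ is diagonal and
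\[
 h=\sum_\nu b_\nu\det U_\nu
\]
is nonzero and has all its exponents in $[-\eps,\eps]$.
\end{lemma}
\begin{proof}
Let $\tau_1,\dots,\tau_d$, $d\geqslant1$, be a basis of a finitely generated subgroup of $\RR$ containing all exponents in $P$. The $z_i=\ee^{\tau_is}$ are algebraically independent over the fraction field $\Bbbk$ of $\Kf$. After multiplication by a monomial, $P$ is a matrix over the polynomial ring $B=\Bbbk[z_1,\dots,z_d]$. Let $\mathfrak a\subseteq B$ be the ideal generated by all $\det U$, where $U,V$ are nonsingular matrices over $B$ and $UPV$ is diagonal.

If $\mathfrak p$ is a prime of height one, $B_{\mathfrak p}$ is a discrete valuation ring. Taking a Smith form over it and clearing denominators, we find a generator of $\mathfrak a$ outside $\mathfrak p$. Thus either $\mathfrak a=B$ or $B/\mathfrak a$ has Krull dimension at most $d-2$. By the theory of the Hilbert polynomial, the $L^d$ monomials $z^\alpha$ with $0\leqslant\alpha_i<L$ span a subspace of $B/\mathfrak a$ of dimension $O(L^{d-2})$ as $L\to\infty$.

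The exponents $\alpha\cdot\tau$ of these monomials lie in an interval of length $O(L)$. Hence at least $cL^{d-1}$ of them lie in one interval of length $\eps$, with $c>0$ independent of $L$. For large $L$, a nontrivial $\Bbbk$-linear combination of the corresponding monomials therefore belongs to $\mathfrak a$. Divide it by one of its monomials and clear the denominators from $\Kf$.
\end{proof}

\subsection{From short supports to delta sequences}
\begin{lemma}\label{lem:dense}
If $\varphi\in\Test$ is nonzero and supported in $[-\eps,\eps]$, there is $\psi\in\Delta_\eps$ such that $\hat\psi/\hat\varphi$ is a rational function.
\end{lemma}
\begin{proof}
Let $[\alpha,\beta]$ be the convex hull of $\supp\varphi$. Let $W$ be the space of all $\psi\in\Test$ supported in $[\alpha,\beta]$ with $\hat\psi/\hat\varphi$ rational. It suffices to show that $W$ is dense in $L^1[\alpha,\beta]$, since we can then approximate a probability density and normalize the integral.

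Let $g\in L^\infty[\alpha,\beta]$ annihilate $W$. Put
\[
 \varphi_s(t)=\int_{-\infty}^t\ee^{s(t-\tau)}\varphi(\tau)d\tau,\qquad
 G_\pm(s)=\iint_{\pm(t-\tau)>0}g(t)\varphi(\tau)\ee^{s(t-\tau)}d\tau\,dt .
\]
Then $G_+(s)=\int g(t)\varphi_s(t)dt$ and $G_+(s)+G_-(s)=\hat\varphi(s)\hat g(-s)$. Suppose that $s_0$ is a zero of $\hat\varphi$ of multiplicity greater than $j$. Since $\varphi_s(t)=\ee^{st}\hat\varphi(s)$ for $t\geqslant\beta$, the function $\partial_s^j\varphi_s|_{s=s_0}$ is supported in $[\alpha,\beta]$. Its transform is $j!\,\hat\varphi(s)/(s-s_0)^{j+1}$, so it lies in $W$, and $G_+^{(j)}(s_0)=0$. Thus both quotients $F_\pm=G_\pm/\hat\varphi$ are entire.

Now $G_+$ and $G_-$ are transforms of functions supported in $[\alpha-\beta,0]$ and $[0,\beta-\alpha]$, respectively. By (A2), $F_+=0$ or $J(F_+)=\{-\beta\}$, and $F_-=0$ or $J(F_-)=\{-\alpha\}$. Hence $\ee^{-\beta s}F_+$ and $\ee^{-\alpha s}F_-$ have exponential type zero. The Borel transform of $\hat g(-s)=F_++F_-$, which is $\int g(t)(\zeta-t)^{-1}dt$, therefore extends holomorphically to $\CC\setminus\{\alpha,\beta\}$. The jump formula for Cauchy integrals gives $g=0$.
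\end{proof}

\subsection{The division theorem}
Measures are normed by their total variation.

\begin{theorem}\label{thm:div}
For every $\eps>0$ there is $\psi\in\Delta_\eps$ with the following property. For each $T>0$ there are $T'$ and $K$ such that, whenever $\mu$ is a row of measures on $[-T,T]$ with $\hat\mu\in\Ent^{1\times l}P$, some row $X$ of measures on $[-T',T']$ satisfies
\[
 \psi\mu=XP,\qquad\|X\|\leqslant K\|\mu\| .
\]
\end{theorem}
\begin{proof}
\textbf{Step 1. Choice of $\psi$.} Apply Lemma~\ref{lem:short} with $\eps/3$. Choose $\gamma\in(0,1)$ larger than the orders of all coefficients in $P,b_\nu,U_\nu,V_\nu$, and take $\chi\in\Delta_{\eps/3}$ as in (A4). Write $h=uH$ by Lemma~\ref{lem:fac}. By the Paley--Wiener theorem, $H\hat\chi$ is the transform of a nonzero test function supported in $[-2\eps/3,2\eps/3]$. Lemma~\ref{lem:dense} yields $\psi_1\in\Delta_{2\eps/3}$ with $\hat\psi_1=u_1\hat\chi h$, where $u_1$ is meromorphic at infinity. Put $\psi=\chi\psi_1$.

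\textbf{Step 2. A solution near infinity.} Let $\hat\mu=xP$ with $x$ entire. Below, the constants $K_1,K_2,K_3$ depend on $T$ but not on $\mu$, while the implied constants may depend on $\mu$. Put $D_\nu=U_\nu PV_\nu$. Let $y_\nu\in\Germ^{1\times l}$ arise from $x\adj U_\nu$ by setting to zero the entries that correspond to zero rows of $D_\nu$. Then
\[
 y_\nu D_\nu=x(\adj U_\nu)D_\nu=(\det U_\nu)\,\hat\mu V_\nu .
\]
Since $\hat\mu=O(\ee^{T\kappa})$, Lemma~\ref{lem:slow} gives $y_\nu=O(\ee^{K_1\kappa})$. Cancelling $V_\nu$, we get $y_\nu U_\nu P=(\det U_\nu)\hat\mu$. Therefore $x_\infty=u_1\hat\chi\sum_\nu b_\nu y_\nu U_\nu$ satisfies
\[
 x_\infty P=\hat\psi_1\hat\mu,\qquad x_\infty=O(\ee^{K_2\kappa}).
\]

\textbf{Step 3. An entire solution.} By Cramer's rule there is a matrix $Q$, formed from minors of $P$, whose $l-r$ rows are a basis of the left kernel of $P$ over the fraction field. Choose a thin annulus about the origin, within the domain of $x_\infty$, on which $P(s)$ and $Q(s)$ have ranks $r$ and $l-r$. There $x_\infty-\hat\psi_1x=cQ$ with a holomorphic row $c$. Split its Laurent series as $c=c_++c_-$, with $c_-(\infty)=0$. The two expressions
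\[
 Y=x_\infty-c_-Q=\hat\psi_1x+c_+Q
\]
define an entire row with $YP=\hat\psi_1\hat\mu$ and $Y=O(\ee^{K_3\kappa})$. By (A4), $\hat\chi Y$ is the transform of a row $X$ of test functions supported in $[-T',T']$, where $T'=K_3+\eps$. Thus $\psi\mu=XP$.

\textbf{Step 4. The bound.} By Lemma~\ref{lem:ann}(a), the admissible $\mu$ form a Banach space. So do the pairs $(\mu,X)$ with $\mu$ admissible, $X$ a row of measures on $[-T',T']$ and $\hat\psi\hat\mu=\hat XP$. We have shown that $(\mu,X)\mapsto\mu$ is onto, and the open mapping theorem provides $K$.
\end{proof}

Taking for $P$ a column and for $\mu$ the Dirac measure, and using (A6), we obtain the announced substitute for the B\'ezout identity.

\begin{corollary}
If finitely many elements of $\Rg$ have no common zero, the ideal they generate in $\Mz$ contains a delta sequence.
\end{corollary}

\section{Controllability analysis}\label{sec:contr}
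\subsection{The fundamental principle}
Let $\|\cdot\|_T$ be the supremum norm on $[-T,T]$, and let $N$ be as in Lemma~\ref{lem:ann}.

\begin{lemma}\label{lem:est}
Let $0<\eps\leqslant1/(2N)$ and $\delta\in\Delta_\eps$. Take $\psi\in\Delta_\eps$ from Theorem~\ref{thm:div} and put $\theta=(\delta\psi)^{N+1}$. For every $T$ there are $T'$ and $K$ such that
\[
 \inf_{w^0\in\Pi_P}\|\theta(w-w^0)\|_T\leqslant K\|\delta Pw\|_{T'}\qquad\text{for all }w\in\Pi^n .
\]
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem, the left side equals $|(\mu\theta w)(0)|$ for a row $\mu$ of measures on $[-T,T]$ with $\|\mu\|\leqslant1$ and $(\mu\theta w^0)(0)=0$ for all $w^0\in\Pi_P$. Put $\mu'=(\delta\psi)^N\mu$. The two parts of Lemma~\ref{lem:ann} show that its transform lies in $\Ent^{1\times l}P$. Moreover, $\mu'$ is supported in $[-T-1,T+1]$ and $\|\mu'\|\leqslant\ee$. Theorem~\ref{thm:div} gives $\psi\mu'=XP$, with bounds on the support and the norm of $X$ that do not depend on $w$. Finally, $\mu\theta w=X\delta Pw$.
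\end{proof}

\begin{theorem}\label{thm:fp}
Let $P\in\Rg^{l\times n}$ and $v\in\Bo^l$. The equation $Pw=v$ has a solution $w\in\Bo^n$ if and only if $xv=0$ for every $x\in\Mz^{1\times l}$ with $xP=0$.
\end{theorem}
\begin{proof}
Necessity is clear. For the converse put $\eps_j=2^{-j}/(2N+2)$, $j\geqslant1$. Choose $\delta_j\in\Delta_{\eps_j}$ such that $\delta_jv$ is smooth and $\delta_jP$ has entries in $\Test$. Lemma~\ref{lem:est} with $\delta=\delta_j$ and $T=j$ provides $\theta_j\in\Delta_{2^{-j}}$ and constants $T_j\geqslant j$, $K_j\geqslant1$.

\textbf{Step 1. Approximate solutions.} For each $j$ there is $w_j\in\Pi^n$ with
\begin{equation}\label{eq:app}
 \|\delta_i(v-Pw_j)\|_{T_i}<2^{-i-1}/K_i,\qquad i=1,\dots,j .
\end{equation}
Indeed, let $\mu_i$ be rows of measures on $[-T_i,T_i]$ such that $\sum_{i\leqslant j}(\mu_i\delta_iPw)(0)=0$ for all $w\in\Pi^n$. Testing with exponentials shows that $x=\sum_{i\leqslant j}\mu_i\delta_i$ satisfies $xP=0$. By hypothesis, $\sum_{i\leqslant j}(\mu_i\delta_iv)(0)=(xv)(0)=0$. So \eqref{eq:app} follows from the Hahn--Banach theorem.

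\textbf{Step 2. Correction.} By \eqref{eq:app}, $\|\delta_jP(w_{j+1}-w_j)\|_{T_j}<2^{-j}/K_j$. Adding an element of $\Pi_P$ to $w_j$ does not affect \eqref{eq:app}. By Lemma~\ref{lem:est} we may therefore modify $w_2,w_3,\dots$ in turn so that
\begin{equation}\label{eq:cauchy}
 \|\theta_j(w_{j+1}-w_j)\|_j<2^{-j}\qquad\text{for all }j .
\end{equation}

\textbf{Step 3. Passage to the limit.} By Lemma~\ref{lem:delta}, the products $\Theta_i=\theta_i\theta_{i+1}\cdots\in\Delta_{2^{1-i}}$ form a delta sequence. For $j\geqslant i$, the function $\Theta_i$ belongs to both $\theta_j\Delta_1$ and $\delta_j\Delta_1$. Hence \eqref{eq:cauchy} and \eqref{eq:app} give
\[
 \|\Theta_i(w_{j+1}-w_j)\|_{j-1}\leqslant\ee\,2^{-j},\qquad
 \|\Theta_i(v-Pw_j)\|_{j-1}\leqslant\ee\,2^{-j}.
\]
Thus $W_i=\lim_j\Theta_iw_j$ exists locally uniformly, and $\Theta_kW_i=\Theta_iW_k$. This defines $w=W_i/\Theta_i\in\Bo^n$. As $\Theta_iP$ has entries in $\Test$,
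\[
 \Theta_i^2Pw=(\Theta_iP)W_i=\lim_j\Theta_i^2Pw_j=\Theta_i^2v .
\]
So $Pw-v$ is annihilated by a delta sequence and vanishes.
\end{proof}

\subsection{Spectral controllability and parametrization}
\begin{lemma}\label{lem:conseq}
If $x\in\Mz^{1\times n}$ and $\hat x\in\Ent^{1\times l}P$, then $xw=0$ for all $w\in\Tr$.
\end{lemma}
\begin{proof}
Choose $\delta\in\Delta_\eps$ such that $\delta x$ has entries in $\Test$. Theorem~\ref{thm:div} gives $\psi\delta x=XP$, so $xw$ is annihilated by an element of $\Delta_{2\eps}$. This holds for every $\eps>0$.
\end{proof}

\begin{theorem}\label{thm:contr}
Let $P\in\Rg^{l\times n}$, for instance the matrix of any network of Section~\ref{sec:models}, have rank $r$, and put $m=n-r$. The following are equivalent.
\begin{enumerate}
\item[(i)] The system is spectrally controllable: $P(s)$ has rank $r$ for all $s\in\CC$.
\item[(ii)] $\Tr=M\Bo^m$ for every $M\in\Rg^{n\times m}$ of rank $m$ with $PM=0$.
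\item[(iii)] $\Tr=M\Bo^k$ for some $k$ and some $M\in\Mz^{n\times k}$.
\item[(iv)] For every $x\in\Rg^{1\times n}$, either $x\Tr=0$ or $x\Tr=\Bo$.
\end{enumerate}
If these conditions hold and $l=r=n-1$, the column $M$ of signed maximal minors of $P$ defines a bijection $\Bo\to\Tr$.
\end{theorem}

Condition (iv) is trajectory controllability: any system variable that does not vanish on all trajectories can be prescribed at will. The matrix $M$ in (ii) is obtained by linear algebra alone, and no B\'ezout identity has to be solved.

\begin{proof}
Assume (i) and let $M$ be as in (ii). Clearly $M\Bo^m\subseteq\Tr$. Let $x\in\Mz^{1\times n}$ satisfy $xM=0$. By comparison of ranks, $\hat x$ is a combination of the rows of $P$ with meromorphic coefficients. By (i), the nonzero entries of a diagonal form of $P$ over $\Ent$ are units, so $\hat x\in\Ent^{1\times l}P$. Lemma~\ref{lem:conseq} gives $xw=0$ for all $w\in\Tr$. Theorem~\ref{thm:fp}, applied to $M$, now proves (ii).

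Matrices as in (ii) exist, so (ii) implies (iii). It also implies (iv). Indeed, $x\Tr=(xM)\Bo^m$, and a nonzero row $xM$ is surjective by Theorem~\ref{thm:fp}, since $\Mz$ is an integral domain.

Suppose that the rank of $P$ drops at $s_0$. The localization of $\Rg$ at the ideal of functions vanishing at $s_0$ is a discrete valuation ring with uniformizer $s-s_0$. Over it write $P=UDV$ with $U,V$ invertible and $D$ diagonal. Some $D_{jj}\neq0$ vanishes at $s_0$. Let $x\in\Rg^{1\times n}$ be the $j$th row of $V$, multiplied by a common denominator that does not vanish at $s_0$. Then $ax\in\Rg^{1\times l}P$ for some nonzero $a\in\Rg$, so $ax\Tr=0$. On the other hand, if $c$ is the $j$th column of $V(s_0)^{-1}$, then $w=c\,\ee^{s_0t}$ lies in $\Tr$ and $xw\neq0$. No nonzero operator annihilates all exponentials, so (iv) fails. If (iii) held, we would get $axM=0$ and hence $xM=0$, contradicting $xw\neq0$.

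In the last assertion $M$ is surjective by (ii). Its entries have no common zero, so $1\in\Ent^{1\times n}M$. Lemma~\ref{lem:conseq}, applied to $M$, shows that $My=0$ implies $y=0$.
\end{proof}

\section{An example: two strings of incommensurate lengths}\label{sec:ex}
We take the example of \cite[Section 5]{WM} with undamped strings and fixed far ends:
\[
 \partial_x^2w_i=s^2w_i,\qquad w_i(0)=u,\qquad w_i(\ell_i)=0,\qquad i=1,2 .
\]
After rescaling, $\ell_1=\pi$ and $\ell_2=\pi\vartheta$, and we assume that $\vartheta$ is irrational. For $\omega_i=\partial_xw_i(\ell_i)$ one has $u=-p_i\omega_i$, and the system reduces to
\begin{equation}\label{eq:strings}
 p_1\omega_1=p_2\omega_2,\qquad p_1=\frac{\sinh\pi s}{s},\quad p_2=\frac{\sinh\pi\vartheta s}{s}.
\end{equation}
The $p_i$ have no common zero. By Theorem~\ref{thm:contr}, $y\mapsto(p_2y,p_1y)$ is a bijection from $\Bo$ onto $\Tr$, for every irrational $\vartheta$.

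Let $q_k$ be the denominators of the convergents of $\vartheta$, and let $\langle\xi\rangle$ be the distance from $\xi$ to $\mathbb Z$. Recall from \cite{Khi} that $q_{k+2}\geqslant2q_k$ and $\langle q_k\vartheta\rangle<1/q_{k+1}$. Moreover, if an integer $n\neq0$ satisfies $\langle n\vartheta\rangle<1/(2|n|)$, then for some $k$ it is a multiple of $q_k$ and $\langle n\vartheta\rangle>1/(2q_{k+1})$.

A Boehmian $f_j/\varphi_j$ \emph{vanishes near} $-\infty$ if all $f_j$ vanish on a common left half-line, and likewise for $+\infty$. This does not depend on the representation and is preserved by the action of $\Mz$. A Boehmian that vanishes near both ends belongs to $\Mz$. A quotient $F_j/\varphi_j$ with $2\pi$-periodic $F_j$ has \emph{Fourier coefficients} $c_n$ if each $F_j$ has Fourier coefficients $c_n\hat\varphi_j(\ii n)$.

\begin{lemma}\label{lem:cut}
Let $F$ be a $2\pi$-periodic Boehmian with Fourier coefficients $c_n$. If $w\in\Bo$ vanishes near $-\infty$ and equals $F$ near $+\infty$, then $g=(1-\ee^{-2\pi s})w$ lies in $\Mz$ and $\hat g(\ii n)=2\pi c_n$.
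\end{lemma}
\begin{proof}
Write $w=w_j/\varphi_j$ and $F=F_j/\varphi_j$ with a common denominator. The functions $g_j(t)=w_j(t)-w_j(t-2\pi)$ have compact support, and for large $T$
\[
 \hat g_j(\ii n)=\int_T^{T+2\pi}w_j(t)\ee^{-\ii nt}dt=2\pi c_n\hat\varphi_j(\ii n).
\]
It remains to note that $\hat\varphi_j(\ii n)\to1$.
\end{proof}

\begin{lemma}\label{lem:lac}
Every $b\in\Car$ satisfies $\sum_k\big(\log^+|b(\ii q_k)|/q_k\big)^2<\infty$.
\end{lemma}
\begin{proof}
Put $U(z)=\log^+|b(\ii z)|$ and $\alpha_k=\int_{q_k/2}^{2q_k}U(t)(1+t^2)^{-1}dt$. The intervals have bounded overlap, so $\sum\alpha_k<\infty$. For real $t$, the mean of $|\im z|/|z-t|^2$ over the disc $|z-q_k|\leqslant\varrho$ is at most a constant times $\varrho/(\varrho^2+(t-q_k)^2)$. Since $U$ is subharmonic, averaging (A3) over this disc with $\varrho=\lambda q_k$ gives
\[
 \frac{U(q_k)}{q_k}\leqslant K\lambda\Big(1+\int_\RR\frac{U(t)\,dt}{\lambda^2q_k^2+(t-q_k)^2}\Big)\leqslant K'\Big(\lambda+\frac{\alpha_k}{\lambda}\Big).
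\]
In the last step we used $1+t^2\leqslant5q_k^2$ on $[q_k/2,2q_k]$ and $1+t^2\leqslant8(t-q_k)^2$ elsewhere. The constants do not depend on $k$ or on $\lambda>0$. Minimizing over $\lambda$ yields $(U(q_k)/q_k)^2\leqslant4K'^2\alpha_k$.
\end{proof}

\begin{theorem}\label{thm:ex}
For the system \eqref{eq:strings} with irrational $\vartheta$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\displaystyle\sum_k\Big(\frac{\log q_{k+1}}{q_k}\Big)^2<\infty$.
\item[(b)] The $\Mz$-module $\Sigma$ is free.
\item[(c)] For every smooth trajectory $\omega$, some trajectory in $\Bo^2$ vanishes near $-\infty$ and equals $\omega$ near $+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (b) is equivalent to an identity $ap_1+bp_2=1$ in $\Mz$. Indeed, if $\Sigma$ is free, then $0\to\Mz\to\Mz^2\to\Sigma\to0$ splits. Conversely, such an identity makes $b\omega_1+a\omega_2$ a basis.

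(a)$\Rightarrow$(b). For $n\neq0$ let $\nu_n$ be the least positive integer with $1/\langle n\vartheta\rangle\leqslant2|n|\ee^{\nu_n}$. If $\nu_n>1$, then for some $k$ we have $q_k\mid n$ and $\nu_n\leqslant1+\log q_{k+1}$. Summing over the multiples of each $q_k$, we deduce from (a) that
\begin{equation}\label{eq:nu}
 \sum_{n\neq0}(\nu_n/n)^2<\infty .
\end{equation}
Also $|1/p_2(\ii n)|\leqslant n^2\ee^{\nu_n}$. With $\sinc z=\sin(\pi z)/(\pi z)$, define
\[
 b(\ii z)=\sum_{n\neq0}\frac{z^4}{n^4p_2(\ii n)}\,\sinc(z-n)\Big(\sinc\frac{z-n}{\nu_n}\Big)^{\nu_n}.
\]
The last factor is always bounded by $\ee^{\pi|\im z|}$, and by $\pi^{-\nu_n}\ee^{\pi|\im z|}$ if $|z-n|\geqslant\nu_n$. Let $\Omega(\xi)$ be the largest $\nu_n$ with $|\xi-n|\leqslant\nu_n$, or $0$ if there is none. By \eqref{eq:nu} we have $\nu_n=o(|n|)$, so $\Omega(\xi)=O(1+|\xi|)$ and
\[
 \int_\RR\frac{\Omega(\xi)}{1+\xi^2}d\xi\leqslant\sum_{n\neq0}\nu_n\int_{n-\nu_n}^{n+\nu_n}\frac{d\xi}{1+\xi^2}<\infty .
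\]
The series for $b$ converges locally uniformly, and
\[
 |b(\ii z)|\leqslant4|z|^4\exp\big(2\pi|\im z|+\Omega(\re z)\big).
\]
Hence $b\in\Car$. The zeros of $p_1$ are the points $\ii n$, $n\neq0$. They are simple, and $bp_2=1$ at each of them. By (A2), $a=(1-bp_2)/p_1\in\Car$.

(b)$\Rightarrow$(c). Let $\omega_i^*$ be smooth, zero near $-\infty$ and equal to $\omega_i$ near $+\infty$. With $y=b\omega_1^*+a\omega_2^*$, the trajectory $(p_2y,p_1y)$ has the required property.

(c)$\Rightarrow$(a). Let $I=\{k\geqslant1:\log q_{k+1}\geqslant\sqrt{q_k}\}$. Since $\sum1/q_k<\infty$, only these indices matter in (a). The pair
\begin{equation}\label{eq:traj}
 \omega_1=\sum_{k\in I}q_{k+1}^{-1/2}\ee^{\ii q_kt},\qquad\omega_2=0
\end{equation}
is a smooth trajectory. Let $(\eta_1,\eta_2)$ be the trajectory provided by (c). Then $\eta_2\in\Mz$, and \eqref{eq:strings} gives
\[
 (1-\ee^{-2\pi s})\eta_1=2\ee^{-\pi s}\sinh(\pi\vartheta s)\,\eta_2 .
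\]
By Lemma~\ref{lem:cut}, for $k\in I$,
\[
 \pi q_{k+1}^{-1/2}=|\sin(\pi\vartheta q_k)|\,|\hat\eta_2(\ii q_k)|\leqslant\pi q_{k+1}^{-1}|\hat\eta_2(\ii q_k)| .
\]
Thus $\log|\hat\eta_2(\ii q_k)|\geqslant\frac12\log q_{k+1}$, and Lemma~\ref{lem:lac} proves (a).
\end{proof}

\begin{remark}
Suppose that $\log q_{k+1}\geqslant q_k$ for all $k$. Then the trajectory \eqref{eq:traj} is real analytic. Any $y$ with $(p_2y,p_1y)=(\omega_1,0)$ is $2\pi$-periodic, and its Fourier coefficient of index $q_k$ has modulus at least $\ee^{q_k/2}/\pi$. The coefficients of a periodic hyperfunction grow subexponentially. Hence Theorems~\ref{thm:fp} and~\ref{thm:contr} become false if $\Bo$ is replaced by smooth functions, distributions or hyperfunctions.
\end{remark}

\begin{remark}
The transform $b$ of a compactly supported ultradistribution of a non-quasianalytic Denjoy--Carleman class satisfies $\log|b(\ii\xi)|\leqslant\Lambda(|\xi|)$, with $\Lambda$ increasing and $\int_1^\infty\Lambda(\xi)\xi^{-2}d\xi<\infty$. An identity $ap_1+bp_2=1$ then forces $\log q_{k+1}\leqslant\Lambda(q_k)+O(1)$, and hence Brjuno's condition $\sum\log q_{k+1}/q_k<\infty$. If $\log q_{k+1}\sim q_k/k$, the system is therefore free over $\Mz$ but over none of these rings of ultradistributions.
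\end{remark}

\begin{remark}\label{rem:soft}
In (c) one cannot allow arbitrary Boehmian trajectories. The reason is the existence of periodic Boehmians that are not hyperfunctions, which was found by Nemzer \cite{Nem}. Let $\varphi_j$ be the uniform probability density on $[0,2\pi/2^j]$. Then $\hat\varphi_j(\ii2^k)=0$ for $k\geqslant j$. So the formal series $F=\sum_{k\geqslant1}\exp(4^k)\ee^{\ii2^kt}$ defines a Boehmian with denominators $\varphi_j$, and $(F,0)$ solves \eqref{eq:strings}. No function of exponential type takes the values $2\pi\exp(4^k)$ at the points $\ii2^k$. By Lemma~\ref{lem:cut}, no Boehmian vanishes near $-\infty$ and equals $F$ near $+\infty$.

Thus even a single free variable is not $\Bo$-behaviourally controllable, and Theorem~4.2 of the preprint \cite{WM} requires a smaller solution space, such as those suggested in the remark following it. The algebraic results of \cite{WM} are not affected.
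\end{remark}

\section{Conclusion}
In the space of Boehmians, a rank test decides whether the trajectories of the networks of Section~\ref{sec:models} can be parametrized, whatever the lengths and the characteristic polynomials of the branches. As the two strings show, arithmetic returns when one asks that the parameter be an $\Mz$-linear combination of the system variables, or that smooth trajectories be concatenable. We have established a bijective parametrization only for $l=r=n-1$. Whether every spectrally controllable network has one is not decided here.

\appendix
\section{Mikusi\'nski operators and entire functions}
The \emph{Cartwright class} $\Car$ consists of the entire functions $F$ of exponential type with $\int_\RR\log^+|F(\ii\xi)|(1+\xi^2)^{-1}d\xi<\infty$.

\begin{enumerate}
\item[(A1)] The map $f_j/\varphi_j\mapsto\hat f_j/\hat\varphi_j$ is a ring isomorphism from $\Mz$ onto $\Car$. This is Burzyk's theorem \cite{Bur}.

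\item[(A2)] An entire quotient of two elements of $\Car$ belongs to $\Car$. For each nonzero $F\in\Car$ there is a compact interval $J(F)$, possibly a point, with
\[
 \limsup_{\varrho\to\infty}\varrho^{-1}\log|F(\varrho\ee^{\ii\phi})|=\max_{t\in J(F)}(-t\cos\phi)\qquad\text{for all }\phi .
\]
One has $J(FG)=J(F)+J(G)$. For an integrable $f\neq0$ with compact support, $J(\hat f)$ is the convex hull of $\supp f$. See \cite[Lectures 16 and 17]{Lev}.

\item[(A3)] If $F\in\Car$ has type at most $\tau$ and $U(z)=\log^+|F(\ii z)|$, then for nonreal $z$
\[
 U(z)\leqslant\tau|\im z|+\frac1\pi\int_\RR\frac{|\im z|\,U(t)}{|z-t|^2}\,dt .
\]
See \cite[Lecture 16]{Lev}.

\item[(A4)] For $0<\gamma<1$ and $\eps>0$ there is a nonnegative $\chi\in\Delta_\eps$ such that $\hat\chi(s)=O\big(\exp(\eps|\re s|-K|s|^\gamma)\big)$ for every $K$. Any probability density supported in $[-\eps,\eps]$ and of Gevrey order in $(1,1/\gamma)$ will do \cite[Section 1.3]{Hor}.

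\item[(A5)] A nonzero entire function $H$ of order less than $\gamma<1$ satisfies $\log|H(s)|\geqslant-|s|^\gamma$ for all large $s$ outside a family of discs whose radii have finite sum \cite[\S8.71]{Tit}.

\item[(A6)] Every matrix over $\Ent$ can be brought to diagonal form by left and right multiplication with matrices invertible over $\Ent$ \cite{Hel}. In particular, finitely many entire functions without a common zero generate the unit ideal.
\end{enumerate}

\end{document}
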